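\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Dk}{\mathsf{D}_{\kappa}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{R\'enyi Capacity and the Minimax Risk of\\ Sequential Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $m$-strongly convex, $M$-smooth functions is to be minimized from one gradient per time step, observed in isotropic Gaussian noise of variance $\sigma^2$ per coordinate. The unconstrained minimizers follow a bounded, slowly moving trajectory from an arbitrary compact set $\Theta$. The functions are otherwise unrestricted and may depend on past observations. We show that, up to a quantified remainder, the minimax time-averaged excess risk is $\sigma^2/m$ times the R\'enyi capacity per step of a Gaussian channel with input set $\Theta$. The order of the capacity is the condition number $M/m$. For a fixed condition number and slow enough drift, the formula is asymptotically exact, constant included, whenever it is of larger order than the risk of tracking a single coordinate. The drift need not be linear, Gaussian or stationary. One algorithm, not claimed to be computationally efficient, attains the formula for countably many models at once, with a penalty that vanishes with the horizon. When only the speed of the minimizers is bounded, we evaluate the risk in closed form in the limit of slow drift and high dimension.
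\end{abstract}

\section{Introduction}

Many estimation and learning tasks require a convex problem to be solved repeatedly while its data change. Following Wilson, Veeravalli and Nedi\'c \cite{WVN}, we consider functions $f_1,\dots,f_N$ on $\R^d$, accessible through stochastic gradients, whose minimizers $\theta_n$ satisfy
\begin{equation}\label{eq:rho}
\|\theta_{n+1}-\theta_n\|\le\rho .
\end{equation}
Only the minimizers are required to move slowly. Consecutive functions may have entirely different shapes.

The paper \cite{WVN} gives sample sizes that suffice for a target excess risk. It also observes that the Kalman filter needs a quadratic loss and linear dynamics, and that guarantees for nonlinear filters are harder to obtain. This raises a basic question. Given whatever is known about the motion of the minimizers, how well can they be tracked when the shape of the loss is unknown?

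We describe what is known by a \emph{model}: any compact set $\Theta$ of trajectories $\theta=(\theta_1,\dots,\theta_N)$ obeying \eqref{eq:rho}. A model can express smoothness, sparsity, nonlinear dynamics or a list of scenarios. We measure the points $x_n$ chosen by an algorithm by the time average of the mean criterion of \cite{WVN},
\begin{equation}\label{eq:risk}
\epsilon=\frac1N\sum_{n=1}^N\E\,[f_n(x_n)-f_n(\theta_n)].
\end{equation}
Let the functions be $m$-strongly convex and $M$-smooth, and let the gradient at $x_n$ be observed with noise $\N(0,\sigma^2I)$. Our main result is that the minimax value of \eqref{eq:risk} is
\begin{equation}\label{eq:informal}
\epsilon^*(\Theta)\approx\frac{\sigma^2}{mN}\,\inf_r\,\sup_{\theta\in\Theta}\,
\Dk\Big(\N\big(\theta,\tfrac{\sigma^2}{m^2}I\big)\,\Big\|\,r\Big),\qquad \kappa=\frac Mm ,
\end{equation}
where $\Dk$ is the R\'enyi divergence of order $\kappa$. Theorem~\ref{thm:main} bounds the difference between the square roots of the two sides, for every model and every dimension. For fixed $\kappa$ and slow enough drift, the bound has the order of the square root of the one-dimensional tracking risk. Thus \eqref{eq:informal} is asymptotically exact for all models that are much harder than tracking one coordinate.

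The lower bound uses functions that depend on past samples, which is also allowed in \cite{CDH}. We do not claim that \eqref{eq:informal} is exact for functions fixed in advance, or for the risk at a single time step.

Section~\ref{sec:form} states the assumptions. Section~\ref{sec:known} treats a known model and Section~\ref{sec:unknown} an unknown one. Section~\ref{sec:bounded} evaluates \eqref{eq:informal} when nothing beyond \eqref{eq:rho} is known. The longer proofs follow the references.

\subsection{Related Work}

Cutler, Drusvyatskiy and Harchaoui \cite{CDH} bound the tracking error of stochastic gradient descent (SGD) in terms of drift and noise. Minimax rates are known, up to constant or logarithmic factors, under variation and path-length budgets \cite{BGZ,BW}. Lower bounds for exact gradients appear in \cite{MBD}. More recently, Khodadadian \cite{Kho} obtains bounds that match up to constants for a scalar Gaussian model. Demidovich and Richt\'arik \cite{DR} determine the pointwise minimax risk of drifting regression within a factor $20\kappa^2$. Casti and Zampieri \cite{CZ} design Kalman-type and $\mathcal H_\infty$ trackers for quadratics with an uncertain Hessian. Each of these works concerns a particular description of the drift. We know of no earlier characterization for general models, or with the sharp constant as a function of $\kappa$.

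The closest results are for $\kappa=1$, where tracking is filtering in Gaussian noise. Duncan \cite{Dun} identified the filtering error with mutual information, and No and Weissman \cite{NW} related minimax filtering to channel capacity. Formula \eqref{eq:informal} extends this relation from one quadratic to all smooth strongly convex losses. The capacity of order infinity is the minimax regret of Gaussian universal coding, studied by Mourtada \cite{Mou}. Raginsky and Rakhlin \cite{RR} used Shannon information with feedback for lower bounds in static optimization.

R\'enyi capacity and its variational formulas go back to Sibson, Augustin and Csisz\'ar \cite{Sib,Csi,Nak,EH}. Our lower bound releases information through a drift that is invisible on average, an idea familiar from Kyle's model of insider trading \cite{Kyl}. The main new step is to show that this drift can nearly be realized by gradients of convex functions with the prescribed minimizers, whatever the model.

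\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions}

\begin{description}
\item[A.1] Each $f_n:\R^d\to\R$ is $m$-strongly convex with an $M$-Lipschitz gradient, and $\kappa=M/m>1$.
\item[A.2] The trajectory $\theta$ of unconstrained minimizers is fixed in advance. It lies in a nonempty compact set $\Theta\subset\X^N$ whose members satisfy \eqref{eq:rho}. Here $\X\subset\R^d$ is compact and convex with diameter $D$, and $N\ge\sigma/(m\rho)$.
\item[A.3] At time $n$ the algorithm chooses $x_n\in\R^d$ from past observations and private randomness. It then observes $y_n=\nabla f_n(x_n)+\xi_n$, where $\xi_n\sim\N(0,\sigma^2I)$ is fresh noise.
\item[A.4] An \emph{environment} chooses $f_n$, subject to A.1 and A.2, as a measurable function of $\theta$ and $(x_j,y_j)_{j<n}$.
\end{description}

The algorithm knows $m$, $M$, $\sigma$, $\X$ and $N$. The value $\epsilon^*(\Theta)$ is the infimum over algorithms of the supremum of \eqref{eq:risk} over $\theta\in\Theta$ and environments. For a prior $\mu$ on $\Theta$, we define $\epsilon^*(\mu)$ in the same way with $\theta$ drawn from $\mu$.

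From now on we take $m=\sigma=1$. The general case follows by multiplying lengths by $m/\sigma$ and function values by $m/\sigma^2$. We write $L=\kappa-1$.

\subsection{The R\'enyi Capacity of a Model}

Let $\varphi$ denote the standard Gaussian density in any dimension, and put $p_\theta(z)=\varphi(z-\theta)$ on $(\R^d)^N$. With infima over probability densities, define
\[
\Dk(p\|r)=\frac1L\log\int p^\kappa r^{-L},\qquad
C_\kappa(\Theta)=\inf_r\sup_{\theta\in\Theta}\Dk(p_\theta\|r),\qquad
I_\kappa(\mu)=\inf_r\E_\mu\Dk(p_\theta\|r).
\]
These are the R\'enyi divergence, the R\'enyi capacity and the Augustin information. Directly from the definition,
\begin{equation}\label{eq:basic}
\Dk(p_\theta\|p_{\theta'})=\tfrac\kappa2\|\theta-\theta'\|^2,\qquad
r\ge wr'\ \Rightarrow\ \Dk(p\|r)\le\Dk(p\|r')+\log\tfrac1w .
\end{equation}
Given $r$, let $t_\theta$ be the density proportional to $p_\theta^\kappa r^{-L}$. Expanding $\log t_\theta$ shows that, for any density $q$ for which the terms are finite,
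\begin{equation}\label{eq:tilt}
\KL(q\|r)-\frac\kappa L\KL(q\|p_\theta)=\Dk(p_\theta\|r)-\frac1L\KL(q\|t_\theta).
\end{equation}
For a nonzero finite measure $\nu$ with compact support, let $r_\nu$ be the density proportional to $(\int p_\theta^\kappa\,d\nu)^{1/\kappa}$. For densities $q=(q_\theta)$ with mixture $\bar q=\E_\mu q_\theta$, put
\[
J(\mu,q)=\E_\mu\Big[\KL(q_\theta\|\bar q)-\frac\kappa L\KL(q_\theta\|p_\theta)\Big].
\]
The following facts are classical \cite{Sib,Csi,Nak}. They do not use \eqref{eq:rho}.

\begin{lem}\label{lem:aug}
\begin{enumerate}
\item[(a)] If $\E_\mu t_\theta=r$, then $I_\kappa(\mu)=\E_\mu\Dk(p_\theta\|r)$ and
\begin{equation}\label{eq:J}
J(\mu,q)=I_\kappa(\mu)-\frac1L\E_\mu\KL(q_\theta\|t_\theta)-\KL(\bar q\|r).
\end{equation}
\item[(b)] If $\mu$ has finite support, then such an $r$ exists and equals $r_\nu$ for some $\nu$ with the same support. As a function of $\theta$, $\mu(\theta)t_\theta(z)$ is proportional to $\nu(\theta)p_\theta(z)^\kappa$.
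\item[(c)] For compact $\Theta$, the infimum defining $C_\kappa(\Theta)$ is attained by $r_\nu$ for some $\nu$ on $\Theta$. Moreover, $C_\kappa(\Theta)=\sup I_\kappa(\mu)$ over finitely supported priors on $\Theta$.
\end{enumerate}
\end{lem}
\begin{proof}
See Section~\ref{sec:pfupper}.
\end{proof}

\subsection{Reduction to Prediction}

Define
\[
b_n=x_n-\nabla f_n(x_n),\qquad z_n=x_n-y_n=b_n-\xi_n .
\]
The algorithm can compute $z_n$, which is a noisy observation of $b_n$. The next inequality is the one behind geometric descent \cite{BLS}.

\begin{lem}\label{lem:red}
We have $\|b_n-\theta_n\|\le L\|x_n-\theta_n\|$ and
\begin{equation}\label{eq:red}
f_n(x_n)-f_n(\theta_n)\le\frac12\|b_n-x_n\|^2-\frac{\kappa}{2L}\|b_n-\theta_n\|^2 .
\end{equation}
\end{lem}
\begin{proof}
The function $g=f_n-\frac12\|\cdot-\theta_n\|^2$ is convex and $L$-smooth, with $\nabla g(\theta_n)=0$ and $\nabla g(x_n)=\theta_n-b_n$. This gives the first claim. By \cite[Theorem 2.1.5]{Nes},
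\[
g(x_n)-g(\theta_n)\le\ip{\theta_n-b_n}{x_n-\theta_n}-\frac1{2L}\|\theta_n-b_n\|^2 .
\]
Add $\frac12\|x_n-\theta_n\|^2$ and complete the square.
\end{proof}

Summed over time, the two squares in \eqref{eq:red} are Kullback--Leibler divergences with the same coefficients as in \eqref{eq:tilt}. This is why $\kappa$ appears as a R\'enyi order.

\section{Tracking Analysis with the Model Known}\label{sec:known}

\begin{thm}\label{thm:main}
Under A.1--A.4 with $m=\sigma=1$, there is a constant $c$, depending only on $\kappa$ and $D$, such that
\[
-4\kappa^{5/3}\rho^{1/3}-c\,(d\rho)^{2/5}\ \le\ \sqrt{\epsilon^*(\Theta)}-\sqrt{C_\kappa(\Theta)/N}\ \le\ c\,(d\rho)^{2/5}.
\]
The same bounds hold for $\sqrt{\epsilon^*(\mu)}-\sqrt{I_\kappa(\mu)/N}$, for every finitely supported prior $\mu$ on $\Theta$.
\end{thm}

Consequently $N\epsilon^*(\Theta)/C_\kappa(\Theta)\to1$ along any sequence of problems with $\kappa$ and $D$ fixed and
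\begin{equation}\label{eq:regime}
\rho^{2/3}+(d\rho)^{4/5}=o\big(C_\kappa(\Theta)/N\big).
\end{equation}
The term $\rho^{2/3}$ is the order of the risk in one dimension, and it dominates $(d\rho)^{4/5}$ once $\rho\le d^{-6}$.

For example, let $\X$ be a ball centered at the origin. The model consisting of all trajectories obeying \eqref{eq:rho} has $C_\kappa/N$ of order $(d\rho)^{2/3}$; see Section~\ref{sec:bounded}. Much smaller models also qualify. Suppose that at most one coordinate is nonzero at any time. A triangular excursion lasting order $(\rho^{-2}\log d)^{1/3}$ steps reliably signals one of $d$ coordinates. Since $C_\kappa$ is at least the Shannon capacity, $C_\kappa/N$ is at least of order $(\rho\log d)^{2/3}$. So \eqref{eq:regime} holds as $d\to\infty$ with $\rho\le d^{-6}$.

We first treat narrow models. Call a set of trajectories \emph{$\delta$-thin} if any two of its members satisfy $\|\theta_n-\theta'_n\|\le\delta$ for all $n$.

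\subsection{Upper Bound}

Take countably many measures $\nu_k$ on $\X^N$ and weights $w_k>0$ with $\sum_kw_k\le1$. Let $x_n^k$ be the conditional mean of $z_n$ given $z_1,\dots,z_{n-1}$ under $r_{\nu_k}$, evaluated at the observed values. For $\kappa=1$ this would be the Bayes predictor with prior $\nu_k$. The algorithm combines these predictions by exponential weights \cite{CL}:
\begin{equation}\label{eq:alg}
x_n=\frac{\sum_kw_{n,k}\,x_n^k}{\sum_kw_{n,k}},\qquad
w_{n,k}=w_k\exp\Big(-\frac\alpha2\sum_{j<n}\|z_j-x_j^k\|^2\Big),\qquad
\alpha=\frac1{1+2\kappa^2D^2}.
\end{equation}

\begin{lem}\label{lem:upper}
The points \eqref{eq:alg} lie in $\X$. Suppose that $\theta$ and the support of $\nu_k$ lie in a common $\delta$-thin set, with $\kappa^3\delta^2\le1$. Then in every environment
\[
\epsilon\le(1+\kappa^3\delta^2)\Big[\frac{\Dk(p_\theta\|r_{\nu_k})}N+\frac{\log(1/w_k)}{\alpha N}+\kappa\delta^4\Big].
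\]
\end{lem}
\begin{proof}
See Section~\ref{sec:pfupper}.
\end{proof}

\subsection{Lower Bound}

By \eqref{eq:tilt}, the environment would like $(z_n)$ to have density $t_\theta$. Convexity stands in its way, since the displacement $u=b_n-\theta_n$ must satisfy
\begin{equation}\label{eq:sector}
\|u\|^2\le L\ip{u}{\theta_n-x_n}.
\end{equation}
We overcome this in three steps. First, the displacement prescribed by $t_\theta$ satisfies \eqref{eq:sector} on average under \emph{every} prior. Second, we apply this fact to the prior conditioned on a violation. Conditioning hardly changes the displacement, so violations must be small. Third, the environment recomputes $t_\theta$ from the actual posterior at every step, so that small corrections do not compound.

\begin{lem}\label{lem:lower}
Let $\mu$ be supported on a finite $\delta$-thin subset of $\Theta$, with $\kappa\delta\le1$. There is an environment in which, for $\theta\sim\mu$, every algorithm satisfies
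\[
\sqrt{I_\kappa(\mu)/N}\le\sqrt\epsilon+4\kappa^{5/3}\rho^{1/3}+2\kappa^{3/2}\sqrt{\frac{1+\log N}N}+\kappa^2\delta^2 .
\]
\end{lem}
\begin{proof}
See Section~\ref{sec:pflower}.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=(d\rho)^{1/5}$. Any algorithm that stays in $\X$ has $\epsilon\le\kappa D^2/2$, and $I_\kappa/N\le C_\kappa/N\le\kappa D^2/2$ by \eqref{eq:basic}. After enlarging $c$, we may therefore assume $\delta^2\le1/(2\kappa^3)$. Then $\rho\le\delta^5\le\delta/4$.

\emph{Partition.} Take a maximal $\delta/4$-separated subset of $\X$, and let $\ell=\lfloor\delta/(4\rho)\rfloor\ge\delta/(8\rho)$. Label each trajectory by the net points nearest to it at times $1,1+\ell,1+2\ell,\dots$. Trajectories with the same label form a $\delta$-thin cell.

By a volume comparison, the first net point has at most $(1+8D/\delta)^d$ possible values. Each later one is within $3\delta/4$ of its predecessor and has at most $7^d$ possible values. Since $1/N\le\rho$, the logarithm $H$ of the number of cells satisfies
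\[
\frac HN\le\frac{8Dd}{\delta N}+\frac{16d\rho}\delta\le(8D+16)\delta^4 .
\]
Let $\mu_k$ be $\mu$ conditioned on cell $k$, and let $\E_k$ average over cells according to $\mu$. Then
\begin{equation}\label{eq:cells}
\E_kI_\kappa(\mu_k)\le I_\kappa(\mu)\le\E_kI_\kappa(\mu_k)+H .
\end{equation}
The first inequality follows from the definition. For the second, mix the optimal densities of the cells uniformly and use \eqref{eq:basic}.

\emph{Upper bounds.} Run \eqref{eq:alg} with one measure per cell and $w_k=e^{-H}$. For the minimax bound, choose $\nu_k$ by Lemma~\ref{lem:aug}(c) for the closure of cell $k$, whose capacity is at most $C_\kappa(\Theta)$. Lemma~\ref{lem:upper} gives
\[
\epsilon\le(1+\kappa^3\delta^2)\big[C_\kappa(\Theta)/N+O(\delta^4)\big],
\]
with a constant depending only on $\kappa$ and $D$. Take square roots and use $C_\kappa/N\le\kappa D^2/2$. For a prior, choose $\nu_k$ by Lemma~\ref{lem:aug}(b) for $\mu_k$ and use \eqref{eq:cells}.

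\emph{Lower bounds.} On cell $k$, use the environment that Lemma~\ref{lem:lower} provides for $\mu_k$. By Minkowski's inequality, the conclusion of that lemma holds for $\theta\sim\mu$ with $\E_kI_\kappa(\mu_k)$ in place of $I_\kappa(\mu)$. Now apply \eqref{eq:cells} and $(1+\log N)/N\le5N^{-4/5}\le5\delta^4$. This proves the bound for $\epsilon^*(\mu)$. Since $\epsilon^*(\Theta)\ge\epsilon^*(\mu)$, Lemma~\ref{lem:aug}(c) gives the minimax bound.
\end{proof}

\section{Tracking Analysis with the Model Unknown}\label{sec:unknown}

All predictors in \eqref{eq:alg} read the same sequence $(z_n)$. Competing models can therefore be compared without extra gradients and without estimating $\rho$.

\begin{thm}\label{thm:adapt}
Assume A.1, A.3 and A.4 with $m=\sigma=1$. Let $\Theta_1,\Theta_2,\dots$ satisfy A.2 with the same $\X$ and $N$ and with bounds $\rho_1,\rho_2,\dots$. Let $v_j>0$ and $\sum_jv_j\le1$. There is one algorithm such that, for every $j$, every $\theta\in\Theta_j$ and every environment,
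\[
\sqrt\epsilon\le\sqrt{C_\kappa(\Theta_j)/N}+c\,(d\rho_j)^{2/5}+c\sqrt{\log(1/v_j)/N},
\]
where $c$ depends only on $\kappa$ and $D$.
\end{thm}
\begin{proof}
Partition each $\Theta_j$ as above into $e^{H_j}$ cells. Run \eqref{eq:alg} on all cells of all models, giving those of $\Theta_j$ weight $v_je^{-H_j}$, and apply Lemma~\ref{lem:upper} as before. A model with $(d\rho_j)^{2/5}>1/(2\kappa^3)$ can be represented by any single predictor, because the claim for it follows from $x_n\in\X$.
\end{proof}

\section{Bounded Change in Minimizers}\label{sec:bounded}

We now evaluate the formula for the drift model of \cite{WVN}. Define
\[
a_\kappa=\frac2\pi\int_0^{\sqrt\kappa}\frac{\kappa-\tau^2}{\kappa+L\tau^2}\,d\tau
=\frac{2\sqrt\kappa}{\pi L}\Big(\frac{\kappa\arctan\sqrt L}{\sqrt L}-1\Big).
\]
This number increases from $4/(3\pi)$ to $1$ as $\kappa$ goes from $1$ to $\infty$.

\begin{thm}\label{thm:lip}
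Assume A.1--A.4 with $m=\sigma=1$. Let $\X$ be a ball, and let $\Theta$ consist of all trajectories in $\X$ satisfying \eqref{eq:rho}. Fix $\kappa$ and $D>0$. If $d\to\infty$ and $d\rho\to0$, then
\[
\epsilon^*(\Theta)=(1+o(1))\,\tfrac34\big(2a_\kappa^2d^2\rho^2\big)^{1/3}.
\]
If also $N\rho\to\infty$, an algorithm that does not know $\rho$ attains this value.
\end{thm}
\begin{proof}
See Section~\ref{sec:pflip}.
\end{proof}

In the original units, the risk is $\frac34(2a_\kappa^2d^2\sigma^4\rho^2/m)^{1/3}$. Suppose that $y_n$ averages $K$ gradients taken at $x_n$, each with total variance $A$, so that $d\sigma^2=A/K$. In the regime of the theorem, the batch size that is necessary and sufficient for average risk $\epsilon$ is, to leading order,
\[
K=\frac{3\sqrt6}{8}\,a_\kappa\,\frac{A\rho}{\sqrt{m\epsilon^3}} .
\]
Conditioning changes this number by a factor of at most $3\pi/4$. For comparison, the SGD-based rule of \cite{WVN}, which targets every individual step, asks for at least order $A/(m\epsilon)$ samples however small $\rho$ is.

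\section{Conclusion}

Under A.1--A.4, the minimax average excess risk is a R\'enyi capacity of order $\kappa$, up to the remainder in Theorem~\ref{thm:main}. The model enters only through the input set of the channel, and the smoothness of the losses only through the order.

We have not determined the exact constant when \eqref{eq:regime} fails, when the functions are fixed in advance, or when the noise is not Gaussian. Efficient implementations of \eqref{eq:alg} for particular models are a further question.

\section{Proofs for the Capacity and the Upper Bound}\label{sec:pfupper}

We use three standard results. First, if a density $t$ satisfies $-\nabla^2\log t\succeq\lambda I$ with $\lambda>0$, then the transportation and logarithmic Sobolev inequalities \cite{BGL} give
\begin{equation}\label{eq:lsi}
\frac\lambda2\|\E_qz-\E_tz\|^2\le\KL(q\|t)\le\frac1{2\lambda}\E_q\|\nabla\log(q/t)\|^2 .
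\end{equation}
Second, the Gaussian Poincar\'e inequality \cite{BGL} states that $\E\|F(\xi)-\E F(\xi)\|^2\le\E\|\nabla F(\xi)\|_{\mathrm F}^2$ for standard Gaussian $\xi$. Third, marginals of log-concave functions are log-concave \cite{Pre}.

We also need the form of $r_\nu$. Write $r_\nu=\varphi e^{\Phi}$, so that
\[
\Phi(z)=\frac1\kappa\log\int e^{\kappa\ip z\theta-\kappa\|\theta\|^2/2}\,d\nu(\theta)+\text{const}.
\]
Let $\nu_z$ be the probability measure proportional to $p_\theta(z)^\kappa\,d\nu(\theta)$, and let $\psi(z)$ be its mean. Then
\begin{equation}\label{eq:Phi}
\nabla\Phi=\psi,\qquad\nabla^2\Phi=\kappa\Cov(\nu_z),\qquad
t_\theta(z)\propto\varphi(z)\,e^{\kappa\ip z\theta-L\Phi(z)} .
\end{equation}
In particular, $\Phi$ is convex and $t_\theta$ satisfies \eqref{eq:lsi} with $\lambda=1$. Since $\Phi$ has bounded first and second derivatives, the divergences built from $r_\nu$ and $t_\theta$ below are finite, and differentiation under the integral sign is justified.

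\begin{proof}[Proof of Lemma~\ref{lem:aug}]
(a) Average \eqref{eq:tilt} and use $\E_\mu\KL(q_\theta\|r)=\E_\mu\KL(q_\theta\|\bar q)+\KL(\bar q\|r)$. This gives \eqref{eq:J} with $\E_\mu\Dk(p_\theta\|r)$ in place of $I_\kappa(\mu)$. For any other density $r'$, Jensen's inequality gives $\Dk(p_\theta\|r')\ge\KL(t_\theta\|r')-\frac\kappa L\KL(t_\theta\|p_\theta)$. Hence
\[
\E_\mu\Dk(p_\theta\|r')\ge J(\mu,t)+\KL(r\|r')=\E_\mu\Dk(p_\theta\|r)+\KL(r\|r').
\]
So $r$ is the unique minimizer.

(b) Let $Z(\nu)=\int(\int p_\theta^\kappa\,d\nu)^{1/\kappa}dz$. Minimize $\kappa\log Z(\nu)-\E_\mu\log\nu(\theta)$ over positive weights on the support of $\mu$. The objective is invariant under scaling and is at least $\max_\theta\log\nu(\theta)-\E_\mu\log\nu(\theta)$, so a minimizer exists. Stationarity gives $\mu(\theta)=\nu(\theta)Z^{-\kappa}\int p_\theta^\kappa r_\nu^{-L}$. Thus $\mu(\theta)t_\theta=\nu(\theta)Z^{-\kappa}p_\theta^\kappa r_\nu^{-L}$, and these functions sum to $r_\nu$.

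(c) By dominated convergence, $Z$ is weakly continuous on the probability measures on $\Theta$. Let $\nu$ maximize it. Differentiating toward a point mass gives $\int p_\theta^\kappa r_\nu^{-L}\le Z(\nu)^\kappa$ for every $\theta\in\Theta$. Therefore
\[
C_\kappa(\Theta)\le\sup_\theta\Dk(p_\theta\|r_\nu)\le\frac\kappa L\log\max Z .
\]
The $\nu$-average of $\int p_\theta^\kappa r_\nu^{-L}$ is $Z(\nu)^\kappa$. If $\Theta$ is finite, the two are therefore equal on the support of $\nu$. Then $\E_\nu t_\theta=r_\nu$, and $I_\kappa(\nu)=\frac\kappa L\log\max Z$ by (a). In general, apply this to finite subsets of $\Theta$. Finitely supported measures are weakly dense, so $\sup_\mu I_\kappa(\mu)\ge\frac\kappa L\log\max Z$. Finally, $I_\kappa(\mu)\le C_\kappa(\Theta)$ by definition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{One predictor.} Let $\nu=\nu_k$ and $r=r_\nu$. Consider auxiliary variables $z\sim r$ and $\theta'\sim\nu_z$. The marginal density of $z_{\le n}$ is $\varphi e^U$, where \eqref{eq:Phi} and the law of total covariance give
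\[
\nabla_{z_n}U=\E[\theta'_n\mid z_{\le n}],\qquad
\nabla^2_{z_n}U=\kappa\,\E[\Cov(\theta'_n\mid z)\mid z_{\le n}]+\Cov(\psi_n\mid z_{\le n})\preceq\kappa\Cov(\theta'_n\mid z_{\le n}).
\]
Integration by parts yields $x_n^k=\E[\theta'_n\mid z_{<n}]\in\X$. This holds for every $k$, so $x_n\in\X$. For the index $k$ in the statement, thinness gives $\|x_n^k-\theta_n\|\le\delta$ and $\nabla^2_{z_n}U\preceq\gamma I$ with $\gamma=\kappa\delta^2/4$. Thus $r(z_n\mid z_{<n})$ satisfies \eqref{eq:lsi} with $\lambda=1-\gamma$.

Now consider the actual run. Each $b_n$ is a bounded function of $z_{<n}$, and $z$ has density $q=\prod_n\varphi(z_n-b_n)$. By the chain rule and \eqref{eq:lsi},
\[
\KL(q\|p_\theta)=\frac12\sum_n\E\|b_n-\theta_n\|^2,\qquad
\KL(q\|r)\ge\frac{1-\gamma}2\sum_n\E\|b_n-x_n^k\|^2 .
\]
Hence \eqref{eq:tilt} implies
\begin{equation}\label{eq:expert}
\sum_n\E\Big[\frac{1-\gamma}2\|b_n-x_n^k\|^2-\frac\kappa{2L}\|b_n-\theta_n\|^2\Big]\le\Dk(p_\theta\|r).
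\end{equation}

\emph{Combining predictors.} We use a potential argument as in \cite{EK}. For each index $i$, put
\[
v=x_n^i-x_n,\qquad G_n^i=\tfrac12\|z_n-x_n\|^2-\tfrac12\|z_n-x_n^i\|^2,\qquad s_i=\alpha\ip{b_n-x_n}{v}.
\]
Since $\|b_n-x_n\|\le\kappa D$, we have $|s_i|\le\frac12$ and $s_i^2\le\frac12\alpha(1-\alpha)\|v\|^2$. Therefore
\[
\E[e^{\alpha G_n^i}\mid z_{<n}]=\exp\big(s_i-\tfrac12\alpha(1-\alpha)\|v\|^2\big)\le e^{s_i-s_i^2}\le1+s_i .
\]
By \eqref{eq:alg}, $\sum_iw_{n,i}s_i=0$. So $\sum_iw_i\exp(\alpha\sum_{j\le n}G_j^i)$ is a supermartingale with initial value at most one. Keeping only the term $i=k$ and applying Jensen's inequality gives
\begin{equation}\label{eq:regret}
\sum_n\E\big[\tfrac12\|b_n-x_n\|^2-\tfrac12\|b_n-x_n^k\|^2\big]=\sum_n\E G_n^k\le\frac1\alpha\log\frac1{w_k}.
\end{equation}

By Lemma~\ref{lem:red} and strong convexity, $\|b_n-x_n^k\|^2\le4L^2[f_n(x_n)-f_n(\theta_n)]+2\delta^2$. Combining this with \eqref{eq:red}, \eqref{eq:expert} and \eqref{eq:regret}, we obtain
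\[
N\epsilon\le\Dk(p_\theta\|r)+\frac1\alpha\log\frac1{w_k}+2\gamma L^2N\epsilon+N\gamma\delta^2 .
\]
The claim follows because $2\gamma L^2\le\kappa^3\delta^2/2\le\frac12$.
\end{proof}

\section{Proofs for the Lower Bound}\label{sec:pflower}

Throughout this section, priors are supported on a fixed finite $\delta$-thin subset of $\Theta$, with $\kappa\delta\le1$. Fix a time $n$ and a prior $\mu$. Apply Lemma~\ref{lem:aug} to the remaining observations $z=(z_n,\dots,z_N)$, with means $(\theta_n,\dots,\theta_N)$. Its proof does not require these means to be distinct. Denote the resulting information by $I_n(\mu)$ and the densities by $r$ and $t_\theta$, and set $I_{N+1}=0$. The prescribed displacements are
\[
u_j(\theta)=\E_{t_\theta}z_j-\theta_j,\qquad n\le j\le N .
\]

\subsection{The Convexity Constraint}

\begin{lem}\label{lem:avg}
We have $u_j(\theta)=L(\theta_j-\E_{t_\theta}\psi_j)$. For every $x\in\R^d$,
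\[
\E_\mu\|u_n\|^2\le L\,\E_\mu\ip{u_n}{\theta_n-x}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:Phi}, the identity $\E_{t_\theta}\nabla\log t_\theta=0$ reads $\E_{t_\theta}z=\kappa\theta-L\,\E_{t_\theta}\psi$. This is the first claim.

Draw $\theta\sim\mu$ and then $z\sim t_\theta$. By Lemma~\ref{lem:aug}(b), $\psi(z)=\E[\theta\mid z]$. Thus $\theta_n-\psi_n$ has mean zero and is orthogonal to $\psi_n$. Since $u_n=L\,\E[\theta_n-\psi_n\mid\theta]$, Jensen's inequality gives
\[
L\,\E\ip{u_n}{\theta_n-x}=L^2\,\E\|\theta_n-\psi_n\|^2\ge\E\|u_n\|^2 .\qedhere
\]
\end{proof}

The next lemma controls the positive part of the violation, with no dependence on the dimension or the model.

\begin{lem}\label{lem:viol}
Fix $x\in\R^d$. Put $e=\theta_n-x$ and $\beta_n=6(\kappa\rho^2)^{1/3}+2/(N-n+1)$. Then
\[
\E_\mu\big(\|u_n\|^2-L\ip{u_n}{e}\big)_+\le L\sqrt{L\beta_n\,\E_\mu\|e\|^2}+L\beta_n .
\]
\end{lem}
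\begin{proof}
Let $A$ be the set of $\theta$ with $\|u_n\|^2>L\ip{u_n}e$. We may assume $\mu(A)>0$. Let $\mu'=\mu(\cdot\mid A)$, and let $t'_\theta$, $\psi'$ and $u'_j$ be the objects associated with $\mu'$. Write $\|v\|_A^2=\E_\mu[\mathbf 1_A\|v\|^2]$.

\emph{Conditioning changes the densities little.} The mixture $\bar t=\E_{\mu'}t_\theta$ is at most $r/\mu(A)$. By \eqref{eq:tilt} with $q=t_\theta$,
\[
J(\mu',t)=\E_{\mu'}\Dk(p_\theta\|r)-\KL(\bar t\,\|r)\ge I_n(\mu')-\log\frac1{\mu(A)} .
\]
Comparing with \eqref{eq:J} for $\mu'$ gives $\E_{\mu'}\KL(t_\theta\|t'_\theta)\le L\log(1/\mu(A))$. Applying \eqref{eq:lsi} to $t'_\theta$, we obtain
\begin{equation}\label{eq:stab}
\sum_{j=n}^N\|u_j-u'_j\|_A^2\le2L\,\mu(A)\log\frac1{\mu(A)}\le L .
\end{equation}

\emph{The change cannot concentrate at time $n$.} By Lemma~\ref{lem:avg}, $u_j-u'_j=L(\E_{t'_\theta}\psi'_j-\E_{t_\theta}\psi_j)$. Both expectations are convex combinations of trajectories obeying \eqref{eq:rho}. So $u_j-u'_j$ moves by at most $2L\rho$ per step.

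For $1\le h\le N-n+1$, one of the first $h$ terms in \eqref{eq:stab} is at most $L/h$. Therefore
\[
\Delta:=\|u_n-u'_n\|_A\le\sqrt{L/h}+2L\rho(h-1),\qquad
\Delta^2\le L\big[2/h+8\kappa\rho^2(h-1)^2\big].
\]
Taking $h=\min\{\lceil\frac12(\kappa\rho^2)^{-1/3}\rceil,\,N-n+1\}$ gives $\Delta^2\le L\beta_n$.

\emph{The violation is small.} Lemma~\ref{lem:avg} for $\mu'$ says that $\|u'_n-\frac L2e\|_A\le\frac L2\|e\|_A$. Hence
\[
\E_\mu\big(\|u_n\|^2-L\ip{u_n}e\big)_+=\|u_n-\tfrac L2e\|_A^2-\tfrac{L^2}4\|e\|_A^2\le L\Delta\|e\|_A+\Delta^2 .\qedhere
\]
\end{proof}

\subsection{Gaussian Approximation of One Step}

The environment controls the mean of $z_n$ but not its noise. The next lemma bounds the resulting loss. Let $t_{\theta,n}$ be the marginal density of $z_n$ under $t_\theta$.

\begin{lem}\label{lem:gauss}
For every $b\in\R^d$,
\[
\KL\big(\N(b,I)\,\|\,t_{\theta,n}\big)\le2\|b-\theta_n-u_n(\theta)\|^2+L^2\kappa^2\delta^4 .
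\]
\end{lem}
\begin{proof}
Write $t_{\theta,n}=\varphi e^{-W}$. By \eqref{eq:Phi} and Pr\'ekopa's theorem, $W$ is convex. With moments taken under $t_\theta(\cdot\mid z_n)$,
\[
\nabla^2W=L\,\E[\nabla^2_{z_n}\Phi]-L^2\Cov(\psi_n).
\]
A distribution on a set of diameter $\delta$ has total variance at most $\delta^2/2$. Hence $\|\nabla^2W\|_{\mathrm F}\le\operatorname{tr}\nabla^2W\le\chi$, where $\chi=L\kappa\delta^2/2\le1$.

The function $F(b)=\KL(\N(b,I)\|t_{\theta,n})$ equals $\frac12\|b\|^2+\E W(b+\xi)$ for standard Gaussian $\xi$. Its Hessian lies between $I$ and $2I$. At its minimizer $b^\circ$, the vector $b^\circ+\nabla W(b^\circ+\xi)$ has mean zero. The second inequality in \eqref{eq:lsi} and the Poincar\'e inequality give
\[
F(b^\circ)\le\tfrac12\E\|b^\circ+\nabla W(b^\circ+\xi)\|^2\le\chi^2/2 .
\]
The mean of $t_{\theta,n}$ is $\theta_n+u_n$, so the first inequality in \eqref{eq:lsi} gives $\|b^\circ-\theta_n-u_n\|\le\chi$. Finally,
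\[
F(b)\le F(b^\circ)+\|b-b^\circ\|^2\le2\|b-\theta_n-u_n\|^2+3\chi^2 .\qedhere
\]
\end{proof}

\subsection{The Environment}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Construction.} Set $\mu_1=\mu$. At time $n$, the environment computes the displacements $u=u_n(\theta)$ for the prior $\mu_n$. If the trajectory is $\theta$, it chooses
\[
f_n(x)=\frac12\|x-\theta_n\|^2+\max_{0\le s\le1}\Big\{s\ip{u}{\theta_n-x}-\frac{s^2\|u\|^2}{2L}\Big\}.
\]
The second term is convex, nonnegative and zero at $\theta_n$. Its gradient is $-su$, where $s$ is $L\ip u{\theta_n-x}/\|u\|^2$ clipped to $[0,1]$, and $s=0$ if $u=0$. This gradient is $L$-Lipschitz. So $f_n$ satisfies A.1 and has minimizer $\theta_n$.

At $x=x_n$ we have $b_n(\theta)=\theta_n+su$, and \eqref{eq:red} holds with equality. Checking the cases $s=0$, $0<s<1$ and $s=1$ shows that
\begin{equation}\label{eq:clip}
\|b_n(\theta)-\theta_n-u\|^2\le(1-s)\|u\|^2\le\big(\|u\|^2-L\ip u{\theta_n-x_n}\big)_+ .
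\end{equation}
After observing $x_n$ and $y_n$, the environment sets $\mu_{n+1}(\theta')\propto\mu_n(\theta')\varphi(z_n-b_n(\theta'))$. This rule satisfies A.4. By Bayes' formula, $\mu_n$ is the conditional law of $\theta$ given the history and $x_n$.

\emph{One step.} Condition on the history and $x_n$, and let $\epsilon_n=\E_{\mu_n}[f_n(x_n)-f_n(\theta_n)]$. Consider the densities
\[
q_\theta(z_n,\dots,z_N)=\varphi(z_n-b_n(\theta))\,t_\theta(z_{>n}\mid z_n).
\]
They follow the actual law for one step and the prescribed law afterwards. The first term of $J$ is a mutual information, so the chain rule gives
\[
J(\mu_n,q)=\mathsf I(\theta;z_n)-\frac\kappa{2L}\E\|b_n-\theta_n\|^2+\E\,J\big(\mu_{n+1},t(\cdot\mid z_n)\big).
\]
Comparing with the reference law $\N(x_n,I)$ shows that the mutual information $\mathsf I(\theta;z_n)$ is at most $\frac12\E\|b_n-x_n\|^2$. By equality in \eqref{eq:red}, and by \eqref{eq:J} at time $n+1$,
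\[
J(\mu_n,q)\le\epsilon_n+\E I_{n+1}(\mu_{n+1}).
\]

In the other direction, convexity gives $\KL(\bar q\|r)\le\E_{\mu_n}\KL(q_\theta\|t_\theta)$. So \eqref{eq:J} at time $n$ implies
\[
J(\mu_n,q)\ge I_n(\mu_n)-\frac\kappa L\,\E_{\mu_n}\KL\big(\N(b_n(\theta),I)\,\|\,t_{\theta,n}\big).
\]
Bound the last term using Lemma~\ref{lem:gauss}, then \eqref{eq:clip}, then Lemma~\ref{lem:viol}. Since $\E_{\mu_n}\|\theta_n-x_n\|^2\le2\epsilon_n$, we get
\[
I_n(\mu_n)-\E I_{n+1}(\mu_{n+1})\le\epsilon_n+2\sqrt{2\kappa^3\beta_n\epsilon_n}+2\kappa^3\beta_n+\kappa^4\delta^4 .
\]

\emph{Summation.} Take expectations and average over $n$. The left side telescopes to $I_\kappa(\mu)/N$. With $\bar\beta=\frac1N\sum_n\beta_n$, the Cauchy--Schwarz inequality gives
\[
I_\kappa(\mu)/N\le\Big(\sqrt\epsilon+\sqrt{2\kappa^3\bar\beta}\Big)^2+\kappa^4\delta^4 .
\]
Take square roots and use $\bar\beta\le6(\kappa\rho^2)^{1/3}+2(1+\log N)/N$.
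\end{proof}

\section{Proof for Bounded Change in Minimizers}\label{sec:pflip}

The calculation follows the pattern of Pinsker's theorem \cite{Pin}. We begin with scalar Gaussian formulas; see also \cite{Nak}. A Gaussian integral gives
\begin{equation}\label{eq:scalar}
2\,\Dk\big(\N(\vartheta,1)\|\N(0,1+\lambda)\big)=\frac{\vartheta^2}{\lambda+1/\kappa}+\Lambda(\lambda),\qquad
\Lambda(\lambda)=\frac{\kappa\log(1+\lambda)-\log(1+\kappa\lambda)}L .
\end{equation}
Here $\Lambda'(\lambda)=\lambda/[(1+\lambda)(\lambda+1/\kappa)]$, so $\Lambda$ is increasing and at most $\log(1+\lambda)$.

For $r=\N(0,1+\lambda)$, we have $t_\vartheta=\N(\kappa v\vartheta,v)$ with $v=(1+\lambda)/(1+\kappa\lambda)$. Under the prior $\N(0,S)$ with $S=\lambda(\lambda+1/\kappa)/(1+\lambda)$, these densities average to $r$. Lemma~\ref{lem:aug}(a) therefore gives
\begin{equation}\label{eq:scalarI}
2I_\kappa(\N(0,S))=\frac\lambda{1+\lambda}+\Lambda(\lambda).
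\end{equation}
The condition $\E_\mu t_\theta=r$ is preserved by products. So $I_\kappa$ is additive over products of these priors, and over products of finitely supported priors.

Put $\lambda(\tau)=(\tau^{-2}-1/\kappa)_+$, and let $S(\tau)$ be the corresponding variance. Then $\tau^2S(\tau)=\lambda(\tau)/(1+\lambda(\tau))$, and integration by parts gives
\begin{equation}\label{eq:ints}
\frac1\pi\int_0^{\sqrt\kappa}\Lambda(\lambda(\tau))\,d\tau=\frac2\pi\int_0^{\sqrt\kappa}\tau^2S(\tau)\,d\tau=a_\kappa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Center $\X$ at the origin and put $\eta=(2\rho^2/(a_\kappa d))^{1/3}$. Then $d\eta$ has order $(d\rho)^{2/3}$ and tends to zero, while $N\eta\ge\eta/\rho\to\infty$. We show that
\begin{equation}\label{eq:cap}
C_\kappa(\Theta)/N=(1+o(1))\tfrac34a_\kappa d\eta .
\end{equation}
Then \eqref{eq:regime} holds, and Theorem~\ref{thm:main} gives the first claim.

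\emph{Upper bound in \eqref{eq:cap}.} In the orthonormal discrete cosine basis,
\[
\sum_{n<N}\|\theta_{n+1}-\theta_n\|^2=\sum_{k=0}^{N-1}\omega_k^2\|\hat\theta_k\|^2,\qquad\omega_k=2\sin\frac{\pi k}{2N}.
\]
Let $r$ make the coefficients independent with laws $\N(0,(1+\lambda_k)I)$, where $\lambda_0=N/d$ and $\lambda_k=\lambda(\omega_k/\eta)$ for $k\ge1$. We have $\|\hat\theta_0\|^2\le ND^2$, and $1/(\lambda_k+1/\kappa)\le\omega_k^2/\eta^2$ for $k\ge1$. By \eqref{eq:scalar} and monotonicity,
\[
\frac{2C_\kappa(\Theta)}N\le\frac{\rho^2}{\eta^2}+\frac d\pi\int_0^\pi\Lambda\Big(\lambda\Big(\frac{2\sin(\omega/2)}\eta\Big)\Big)d\omega+\frac dN\Big(D^2+\log\Big(1+\frac Nd\Big)\Big).
\]
The first term is $a_\kappa d\eta/2$. The second is $(1+o(1))a_\kappa d\eta$ by \eqref{eq:ints}. The third is $o(d\eta)$ because $d/N\le d\rho$.

\emph{Lower bound in \eqref{eq:cap}.} Fix $\zeta\in(0,1)$ and then a large $T$. Put $\ell=\lceil T/((1-\zeta)\eta)\rceil$ and $\tau_k=2\pi k/T$. All sums below run over the finitely many $k$ with $\zeta\le\tau_k<\sqrt\kappa$. Consider blocks
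\[
\theta_j=\sum_k\sqrt{\frac{2S(\tau_k)}\ell}\Big(g_k\cos\frac{2\pi kj}\ell+g'_k\sin\frac{2\pi kj}\ell\Big),\qquad1\le j\le\ell .
\]
Let $\mathcal G$ be the compact set of blocks for which the matrix with columns $g_k,g'_k\in\R^d$ has squared operator norm at most $(1+\zeta)d$. For such a block,
\[
\|\theta_{j+1}-\theta_j\|^2\le(1+\zeta)(1-\zeta)^3d\eta^3\cdot\frac2T\sum_k\tau_k^2S(\tau_k)\le\frac{a_\kappa d\eta^3}2=\rho^2 ,
\]
where the second inequality holds for large $T$ by \eqref{eq:ints}. Similarly $\|\theta_j\|^2\le c_\zeta d\eta\to0$, with $c_\zeta$ independent of $T$. So the blocks eventually lie in $\X$, and their ends can be joined to the origin at speed at most $\rho$ within $c'_\zeta/\eta$ steps in total.

Thus $\Theta$ contains trajectories passing through $B=\lfloor N/(\ell+c'_\zeta/\eta)\rfloor$ freely chosen blocks. Taking marginals does not increase $\Dk$ \cite{EH}, so we may discard the joining steps. Additivity and Lemma~\ref{lem:aug}(c) then give $C_\kappa(\Theta)\ge B\,C_\kappa(\mathcal G)$.

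Let $\mu$ be the law of a block when the $g_k,g'_k$ are independent standard Gaussian vectors. The sequences $\sqrt{2/\ell}\cos(2\pi kj/\ell)$ and $\sqrt{2/\ell}\sin(2\pi kj/\ell)$ are orthonormal for large $\ell$. So \eqref{eq:scalarI} gives
\[
I_\kappa(\mu)=d\sum_k\big[\tau_k^2S(\tau_k)+\Lambda(\lambda(\tau_k))\big].
\]
The number of columns is fixed, so $\mu(\mathcal G)\to1$ as $d\to\infty$. Mix the optimal density for $\mathcal G$ equally with $p_0$. By \eqref{eq:basic} and $\E_\mu\|\theta\|^4=O(d^2)$,
\[
I_\kappa(\mu)\le C_\kappa(\mathcal G)+\log2+\tfrac\kappa2\E_\mu\big[\mathbf 1_{\mathcal G^c}\|\theta\|^2\big]=C_\kappa(\mathcal G)+o(d).
\]
It follows that
\[
\liminf\frac{C_\kappa(\Theta)}{Nd\eta}\ge\frac{\sum_k[\tau_k^2S(\tau_k)+\Lambda(\lambda(\tau_k))]}{T/(1-\zeta)+c'_\zeta}.
\]
Let $T\to\infty$ and then $\zeta\to0$. By \eqref{eq:ints}, the right side tends to $\frac34a_\kappa$. This proves \eqref{eq:cap}.

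\emph{Unknown $\rho$.} Apply Theorem~\ref{thm:adapt} with $\rho_j=j/N$ and $v_j=1/(j(j+1))$, where $\Theta_j$ consists of all trajectories in $\X$ with steps at most $\rho_j$. For $j=\lceil N\rho\rceil$, we have $\rho_j/\rho\to1$ and $\log(1/v_j)/N\le4\rho=o(d\eta)$. The claim follows from \eqref{eq:cap} for $\Theta_j$.
\end{proof}

\end{document}
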